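# Linear-Time Construction of Optimal Circulant Preconditioners and Their Eigenvalues for the Fast Dense Matrix Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the cost of forming the optimal circulant preconditioner $c(A)$ of an $n$-by-$n$ matrix $A$ produced by the fast dense matrix method. The mesh is uniform, $k\ge2$ interpolation nodes are used per interval, and $n=k2^l$. Chan, Ng and Sun obtained the first column of $c(A)$ in $O(kn\log n+k^2n)$ operations and $O(n)$ storage. We show that the first column, and also all the eigenvalues, can be computed exactly in $O(kn+k^3\log n)$ operations. Apart from the input, the output and the roots of unity, only $O(k^3+k^2\log n)$ storage is needed. For $n\ge k^3$ the count is $9kn+O(n\log k)$, while every straight-line program for the problem needs $9kn-O(n)$ operations. Thus both the order and the leading constant are optimal. We also bound the rounding errors of a variant that uses precomputed constants, and extend the linear dependence on $n$ to translation-invariant nested bases in any fixed dimension.

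**AMS(MOS) subject classifications.** 65F08, 65R20, 65T50, 65Y20.

**Key Words.** Integral equations, circulant preconditioners, nested bases, arithmetic complexity.

## 1 Introduction

A matrix of order $n$ is circulant if its $(\alpha,\beta)$ entry depends only on $\alpha-\beta$ modulo $n$. The circulant matrix nearest to $B=[b_{\alpha\beta}]$ in the Frobenius norm is called the optimal circulant preconditioner of $B$ and is written $c(B)$, see T. Chan [9]. With indices starting from zero, its first column is

$$c_\delta=\frac1n\sum_{\alpha-\beta\equiv\delta\ (\mathrm{mod}\ n)}b_{\alpha\beta},\qquad 0\le\delta<n, \tag{1}$$

see Tyrtyshnikov [17]. An iterative solver applies $c(B)^{-1}$ through the eigenvalues of $c(B)$. These are normally found from (1) by a fast Fourier transform (FFT).

Integral equations lead to dense matrices, for which (1) takes about $n^2$ additions. The fast dense matrix method of Chan, Lin and Ng [6] replaces such a matrix by an approximation $A$ whose blocks come from polynomial interpolation at $k$ nodes in each variable. With $n=k2^l$, the matrix $A$ is described by $N<9kn$ samples. Chan, Ng and Sun [7, Theorem 1] showed that the first column of $c(A)$ can be formed from these samples in

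$$O(kn\log n)+O(k^2n) \tag{2}$$

operations and $O(n)$ storage.

The bound (2) exceeds the size of the data in two ways. The factor $\log n$ comes from convolutions of length comparable to $n$. The extra factor $k$ comes from multiplying the samples by long interpolation matrices. The recent exact Fourier transform in $O(n(\log n)^{1-10^{-13}})$ operations [16], refined in [18], lowers the exponent of the logarithm when it is used in [7]. It neither removes the logarithm nor affects the second term.

We remove both losses. We compute the first column and all eigenvalues of $c(A)$ in

$$N+O(n\log k+k^3l)$$

operations, using only transforms of length $O(k^3)$, and we prove that $N-n$ operations are necessary. The new bound is never of larger order than (2). It replaces $O(n\log n)$ by $O(n)$ when $k$ is fixed, and $O(n\log^2n)$ by $O(n\log n)$ when $k$ is proportional to $\log n$. We use the fact that the interpolation matrices consist of polynomial values. This is part of the definition of $A$, but the proof in [7] does not need it.

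Several ingredients come from earlier work. Adding the samples along block diagonals is the first step of [7]. The nestedness of polynomial bases underlies the $\mathcal H^2$-matrices of Hackbusch, Khoromskij and Sauter [13], and passing coefficient matrices from coarse blocks to fine ones is the matrix backward transformation of Börm [3]. Our recursion for coefficients is akin to the tensor-train convolution of Kazeev, Khoromskij and Tyrtyshnikov [15]. A Fourier transform in that format is given in [11], at a cost that depends on the ranks of intermediate vectors. The extension of polynomial values by one convolution is taken from Bostan, Gaudry and Schost [4]. Our contribution is to carry out the backward transformation on whole block diagonals and directly at roots of unity, and to stop it at blocks of order about $k^3$. There the diagonal sums cost only $O(\log k)$ operations each.

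The paper is arranged as follows. The matrices are described in §2, and §3 treats a single block. The construction and the lower bound are in §4. Rounding errors are studied in §5, and other bases and higher dimensions in §6. In §7 we draw the consequence for boundary integral equations.

## 2 Matrices from the Fast Dense Matrix Method

We recall the form of $A$ from [7, §2]. Let $n=k2^l$ with $k,l\ge2$, and put

$$m_\mu=k2^\mu,\qquad L_\mu=2^{l-\mu},\qquad 0\le\mu\le l-2 .$$

The partition of Alpert et al. [1] cuts $A$ into disjoint square blocks of orders $m_\mu$. Collecting blocks of equal order gives

$$A=\sum_{\mu=0}^{l-2}A^{(\mu)},\qquad A^{(\mu)}=\big[I_{L_\mu}\otimes (P^{(\mu)})^T\big]\,\Lambda^{(\mu)}\,\big[I_{L_\mu}\otimes P^{(\mu)}\big]. \tag{3}$$

Here $\Lambda^{(\mu)}$ consists of $k$-by-$k$ blocks $\Lambda^{(\mu)}_{ij}$. Only blocks in prescribed positions are stored, all with $|i-j|\le3$, and the others vanish. There are $6\cdot2^l-8$ stored blocks for $\mu=0$, and $6(2^{l-1-\mu}-1)$ for $\mu\ge1$. The total number of stored entries is therefore

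$$N=9kn-(6l+8)k^2\ \ge\ 4kn. \tag{4}$$

We assume no symmetry or other relation among them.

The real $k$-by-$m_\mu$ matrix $P^{(\mu)}$ evaluates Lagrange polynomials on a uniform mesh, and $P^{(0)}=I_k$. The interpolation nodes may be equispaced, or Chebyshev points as in [5]. We use only the following property, which is assumed in §§3–5.

**(P)** *Each $P^{(\mu)}$ has rank $k$, and each of its rows lists the values at $0,1,\dots,m_\mu-1$ of a polynomial of degree less than $k$.*

An operation is an addition, subtraction, multiplication or division of real or complex numbers. As in the usual FFT counts, roots of unity are regarded as constants. Tabulating the powers of the primitive roots that we use would add $O(n)$ operations and storage. *Working storage* excludes these constants, the input and the output.

## 3 Preliminary Lemmas

For a matrix $X=[x_{\alpha\beta}]$, define the Laurent polynomial

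$$D_X(z)=\sum_{\alpha,\beta}x_{\alpha\beta}z^{\alpha-\beta}.$$

Its coefficients are the diagonal sums of $X$. Let $\omega=e^{-2\pi\mathrm i/n}$.

**Lemma 1** *The first column of $c(A)$ is the coefficient vector of $n^{-1}D_A(z)$ modulo $z^n-1$. The eigenvalues of $c(A)$ are $\lambda_j=n^{-1}D_A(\omega^j)$, $0\le j<n$.*

**Proof:** The first assertion restates (1). A circulant matrix with first column $(c_\delta)$ multiplies the vector $(\omega^{-j\alpha})_\alpha$ by $\sum_\delta c_\delta\omega^{j\delta}$, which gives the second. □

Next we record the familiar relation between consecutive levels.

**Lemma 2** *For $0\le\mu<l-2$ there are real $k$-by-$k$ matrices $R_{\mu,0}$ and $R_{\mu,1}$ such that*

$$P^{(\mu+1)}=\big[\,R_{\mu,0}P^{(\mu)},\ R_{\mu,1}P^{(\mu)}\,\big]. \tag{5}$$

*They can be found in $O(k^3)$ operations and $O(k^2)$ working storage.*

**Proof:** By (P), the rows of $P^{(\mu)}$ span the value vectors of all polynomials of degree less than $k$. Translation preserves the degree, so the rows of both halves of $P^{(\mu+1)}$ lie in this span. A nonzero polynomial of degree less than $k$ cannot vanish at $0,\dots,k-1$. Hence the first $k$ columns of $P^{(\mu)}$ form a nonsingular matrix, and the first $k$ columns of each half of (5) determine $R_{\mu,0}$ and $R_{\mu,1}$. □

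For a $k$-by-$k$ matrix $G$, let $\Phi_\mu(G)=D_X$ with $X=(P^{(\mu)})^TGP^{(\mu)}$. Equivalently,

$$\Phi_\mu(G)(z)=p_\mu(z)^TG\,p_\mu(z^{-1}),\qquad p_\mu(z)=P^{(\mu)}(1,z,\dots,z^{m_\mu-1})^T. \tag{6}$$

With $m=m_\mu$, Corollary 2 of [7] computes $\Phi_\mu(G)$ in $O(km\log m+k^2m)$ operations. Property (P) allows a smaller count.

**Lemma 3** *For every complex $k$-by-$k$ matrix $G$, the coefficients of $\Phi_\mu(G)$ can be computed in $O(k^3+m\log m)$ operations and $O(k^2+m)$ storage, where $m=m_\mu$.*

**Proof:** If $m\le2k$, form $X$ directly. Suppose that $m>2k$. By (P), $x_{\alpha\beta}=f(\alpha,\beta)$ for a polynomial $f$ of degree less than $k$ in each variable. For $0\le r<m$, the coefficient of $z^{m-1-r}$ in $D_X$ is

$$e(r)=\sum_{\beta=0}^{r}f(m-1-r+\beta,\ \beta).$$

The summand is a combination of monomials $r^a\beta^b$ with $a+b\le2k-2$. Since $\sum_{\beta=0}^r\beta^b$ is a polynomial in $r$ of degree $b+1$, the function $e$ is a polynomial of degree less than $2k$.

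Let $J\subset\{0,\dots,m-1\}$ have $2k$ elements, and put $w(r)=\prod_{j\in J}(r-j)$. Lagrange's formula gives

$$e(r)=w(r)\sum_{j\in J}\frac1{r-j}\cdot\frac{e(j)}{w'(j)},\qquad r\notin J. \tag{7}$$

Take $J=\{0,\dots,2k-1\}$. The values $e(j)$, $j\in J$, involve only the lower left $2k$-by-$2k$ corner of $X$, which costs $O(k^3)$ operations. The numbers $w'(j)$ cost $O(k^2)$ operations. The numbers $w(r)$ cost $O(m)$ operations, because $w(2k)=(2k)!$ and $w(r+1)=w(r)(r+1)/(r+1-2k)$ for $r\ge 2k$.

The sums in (7) are entries of one product of a vector with the Toeplitz matrix of order $m$ that has zero diagonal and off-diagonal entries $1/(r-j)$. By FFTs, this takes $O(m\log m)$ operations and $O(m)$ storage. The diagonals above the main one are treated by replacing $G$ with $G^T$. □

## 4 Construction of the Preconditioner and Its Eigenvalues

Lemma 3 alone would still cost $O(n\log n)$ operations on the largest blocks, and so would the passage from the first column to the eigenvalues. We therefore first transfer all coarse levels to a single level with small blocks.

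Define the block diagonal sums and the matrix Laurent polynomials

$$S_{\mu,t}=\sum_{i-j=t}\Lambda^{(\mu)}_{ij},\qquad S_\mu(y)=\sum_{|t|\le3}S_{\mu,t}\,y^t,\qquad R_\mu(y)=R_{\mu,0}+yR_{\mu,1}.$$

Set $G_{l-2}=S_{l-2}$ and, for $\mu=l-3,\dots,0$,

$$G_\mu(y)=S_\mu(y)+R_\mu(y)^T\,G_{\mu+1}(y^2)\,R_\mu(y^{-1}). \tag{8}$$

We write $G_{\mu,t}$ for the coefficient of $y^t$ in $G_\mu(y)$.

**Lemma 4** *Let $0\le s\le l-2$. Then $G_{s,t}=0$ for $|t|\ge L_s$, and*

$$D_A(z)=E(z)+p_s(z)^TG_s(z^{m_s})\,p_s(z^{-1}), \tag{9}$$

*where*

$$E(z)=\sum_{\mu<s}\ \sum_{|t|\le3}z^{tm_\mu}\,\Phi_\mu(S_{\mu,t})(z).$$

*All exponents in $E$ have modulus less than $2m_s$.*

**Proof:** Block $(i,j)$ of $A^{(\mu)}$ contributes $z^{(i-j)m_\mu}\Phi_\mu(\Lambda^{(\mu)}_{ij})$ to $D_A$. Hence

$$D_{A^{(\mu)}}(z)=p_\mu(z)^TS_\mu(z^{m_\mu})\,p_\mu(z^{-1}).$$

By (5), $p_{\mu+1}(z)=R_\mu(z^{m_\mu})p_\mu(z)$. Downward induction with (8) now gives

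$$\sum_{\nu\ge\mu}D_{A^{(\nu)}}(z)=p_\mu(z)^TG_\mu(z^{m_\mu})\,p_\mu(z^{-1}).$$

The levels below $s$ add up to $E$, so (9) holds.

The exponents in $G_{l-2}$ have modulus at most $3=L_{l-2}-1$. Since $2(L_{\mu+1}-1)+1=L_\mu-1\ge3$, recursion (8) preserves this bound. Finally, level $\mu<s$ has exponents of modulus less than $4m_\mu\le2m_s$. □

The squares of the $L_\mu$-th roots of unity are the $L_{\mu+1}$-th roots of unity. Thus (8) yields the values of $G_s$ as cheaply as its coefficients, and no transform is needed to pass between them.

**Lemma 5** *Suppose that the matrices $S_{\mu,t}$, $R_{\mu,0}$ and $R_{\mu,1}$ are given. The coefficients of $G_s$ can be generated one at a time in $O(k^3L_s)$ operations in total and $O(k^2l)$ working storage. The same holds for the values of $G_s$ at all $L_s$-th roots of unity.*

**Proof:** Write $R_e=R_{\mu,e}$. Comparing coefficients in (8), we get

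$$\begin{aligned}
G_{\mu,2t-1}&=S_{\mu,2t-1}+R_1^TG_{\mu+1,t-1}R_0+R_0^TG_{\mu+1,t}R_1,\\
G_{\mu,2t}&=S_{\mu,2t}+R_0^TG_{\mu+1,t}R_0+R_1^TG_{\mu+1,t}R_1 .
\end{aligned} \tag{10}$$

On each level $\mu$, generate the coefficients in the order $t=-L_\mu+1,\dots,L_\mu$. Each new coefficient on level $\mu+1$, together with its predecessor, gives the next two on level $\mu$. Pass these down at once. Then each level holds only $O(1)$ matrices at a time.

For the values, start with the four values of $S_{l-2}$. Given $G_{\mu+1}(y^2)$, formula (8) yields $G_\mu(y)$ and $G_\mu(-y)$. Traverse the resulting four binary trees depth first. Again each level holds $O(1)$ matrices.

In both cases $O(L_\mu)$ matrices are formed on level $\mu$, each in $O(k^3)$ operations, and $\sum_{\mu\ge s}L_\mu<2L_s$. □

We now choose $s$ so that the work in Lemma 5 is $O(n+k^3)$. This gives the main theorem.

**Theorem 1** *Let $A$ be given by (3), with property (P). The first column and all eigenvalues of $c(A)$ can be computed exactly in*

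$$N+O(n\log k+k^3l)=O(kn+k^3l)$$

*operations and $O(k^3+k^2l)$ working storage. The implied constants are absolute, and all work on the matrices $P^{(\mu)}$ is included.*

**Proof:** Let $s=\min\{l-2,\lceil2\log_2k\rceil\}$, $m=m_s$ and $L=L_s$. Then $2^s<2k^2$ and $L\le\max\{4,2^l/k^2\}$, so

$$mL=n,\qquad m<2k^3,\qquad k^3L\le n+4k^3. \tag{11}$$

*Preparation.* Forming all $S_{\mu,t}$ takes at most $N$ additions. By Lemma 2, all $R_{\mu,e}$ cost $O(k^3l)$ operations. These matrices occupy $O(k^2l)$ storage. Since $\sum_{\mu<s}m_\mu<m$, Lemma 3 gives $E$ in $O(k^3s+m\log m)$ operations and $O(k^2+m)$ storage.

*First column.* By (6) and (9),

$$D_A(z)=E(z)+\sum_{|t|<L}z^{tm}\,\Phi_s(G_{s,t})(z).$$

Generate the matrices $G_{s,t}$ by Lemma 5 and apply Lemma 3 to each. Add the coefficient of $z^r$ in $\Phi_s(G_{s,t})$ to position $r+tm$ modulo $n$ of the output. Add the coefficients of $E$ in the same manner, and divide by $n$. By Lemma 1, the result is the first column of $c(A)$.

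*Eigenvalues.* Write $j=a+Lb$ with $0\le a<L$ and $0\le b<m$. Then $\omega^{jm}=\omega^{am}$ does not depend on $b$, and it runs over the $L$-th roots of unity as $a$ varies. Generate the values $G_s(\omega^{am})$ by Lemma 5. For each $a$, use Lemma 3 to form

$$E(z)+\Phi_s\big(G_s(\omega^{am})\big)(z)=\sum_{|r|<2m}f_{a,r}z^r .$$

Lemma 1 and (9) give

$$n\lambda_{a+Lb}=\sum_{|r|<2m}\big(f_{a,r}\,\omega^{ar}\big)(\omega^L)^{br},\qquad 0\le b<m. \tag{12}$$

Here $\omega^L$ is a primitive $m$-th root of unity. After terms with equal $r$ modulo $m$ are combined, (12) is a discrete Fourier transform of length $m$. Bluestein's method [2] computes it, for any $m$, in $O(m\log m)$ operations and $O(m)$ storage.

Each of the last two stages costs $O(L(k^3+m\log m))$ operations, which is $O(n\log k+k^3)$ by (11). Only one $t$ or one $a$ is handled at a time, so the working storage is $O(k^2l+m)$. □

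To see that little can be saved, consider straight-line programs whose inputs are the $N$ stored entries. Each operation has at most two operands, which are inputs, constants or earlier results. Arbitrary constants are allowed, so any preprocessing of the $P^{(\mu)}$ is free. For fixed $P^{(\mu)}$, the algorithm of Theorem 1 is such a program. The lower bound follows from the standard count of operands.

**Theorem 2** *Fix matrices $P^{(\mu)}$ with property (P). Every straight-line program that computes the first column of $c(A)$, or the vector $(\lambda_j)$, from the $N$ stored entries has at least $N-n$ operations.*

**Proof:** In $D_A$, entry $(a,b)$ of $\Lambda^{(\mu)}_{ij}$ is multiplied by

$$z^{(i-j)m_\mu}\,[p_\mu(z)]_a\,[p_\mu(z^{-1})]_b .$$

This product is nonzero, since $P^{(\mu)}$ has no zero row. Its exponents lie among $2m_\mu-1<n$ consecutive integers, so it remains nonzero modulo $z^n-1$. Hence the first column depends on every input. So does the vector of eigenvalues, because the Fourier matrix is invertible.

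Delete all operations that do not contribute to an output, and let $g$ remain. Of the $N+g$ inputs and results, at most $n$ are outputs. Each of the others must occur as an operand. There are at most $2g$ operands, so $N+g-n\le2g$. □

**Corollary 1** *Under (P), the least number of operations for either problem is $\Theta(kn)$ if $k^2l\le n$. If $n\ge k^3$, it lies between $9kn-O(n)$ and $9kn+O(n\log k)$.*

**Proof:** The first claim follows from Theorems 1 and 2 and (4). If $n\ge k^3$, then $2^l\ge k^2\ge4$. Since $(\log_2x)/x$ decreases for $x\ge4$, we have $k^3l\le2n\log_2k$, and hence also $k^2l=O(n)$. Substituting in (4) and in the two theorems gives the second claim. □

## 5 Rounding Errors

The nodes $J=\{0,\dots,2k-1\}$ in Lemma 3 need no preparation, but they make (7) an extrapolation, which is unsuitable in floating-point arithmetic. We now show that better nodes and orthonormal bases cure this at the same operation count.

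We use the standard model with unit roundoff $u$ and no overflow or underflow, see Higham [14]. Put

$$\sigma_\mu=\|P^{(\mu)}\|_2^2\,\|\Lambda^{(\mu)}\|_F,\qquad\sigma=\sum_\mu\sigma_\mu .$$

If $\kappa$ bounds the 2-norm condition numbers of the $P^{(\mu)}$, then $\sigma_\mu\le\kappa^2\|A^{(\mu)}\|_F$. The $A^{(\mu)}$ have disjoint supports, so $\sigma\le\kappa^2\sqrt l\,\|A\|_F$.

**Theorem 3** *There is an absolute constant $\gamma$ with the following property. Under (P), there is a table of $O(k^3l)$ constants, independent of the $\Lambda^{(\mu)}$, with which the first column and the eigenvalues of $c(A)$ are computed in $N+O(n\log k+k^3l)$ operations. The preparation of the table is not counted. If the table and the roots of unity have relative errors at most $u$, and $k^\gamma lu\le1$, then*

$$\|\widehat C-c(A)\|_F\le k^\gamma\,l\,u\,\sigma .$$

*Here $\widehat C$ is the circulant matrix determined by the computed first column, or by the computed eigenvalues.*

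**Proof:** Let $s,m,L$ be as in Theorem 1. The letter $K$ denotes any quantity bounded by a fixed power of $k$. We take $\gamma$ large enough that each term $Klu$ below is less than one.

*The modified algorithm.* Form the $S_{\mu,t}$ by pairwise summation. Write $P^{(\mu)}=U_\mu Q^{(\mu)}$, where $Q^{(\mu)}$ has orthonormal rows and $\|U_\mu\|_2=\|P^{(\mu)}\|_2$. Replace $S_{\mu,t}$ by $U_\mu^TS_{\mu,t}U_\mu$ and $P^{(\mu)}$ by $Q^{(\mu)}$. This costs $O(k^3l)$ operations and preserves (P). By (5), the new matrices $[R_{\mu,0},R_{\mu,1}]$ have orthonormal rows.

For each $\mu\le s$ with $m_\mu>2k$, choose $J$ by the maximal volume exchange of [12]. That is, while the Lagrange polynomial of some $j\in J$ exceeds 2 in modulus at some $r\in\{0,\dots,m_\mu-1\}$, replace $j$ by $r$. Each exchange more than doubles the modulus of the Vandermonde determinant of $J$, which is a positive integer at most $m^{2k^2}$. So the process stops after $O(k^2\log k)$ exchanges. Then

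$$|w(r)/w'(j)|\le2|r-j|\le2m\qquad(j\in J,\ r\notin J,\ 0\le r<m_\mu). \tag{13}$$

Each $e(j)$ is a linear form in the entries of $G$. Its coefficients have modulus at most one, by the Cauchy–Schwarz inequality. Tabulate these forms, the $U_\mu$, the $R_{\mu,e}$, the numbers $w(r)$ and $1/w'(j)$, the transformed convolution kernels, and the $Q^{(\mu)}$ with $m_\mu\le2k$. The table has $O(k^3l)$ entries, and the count of Lemma 3 is unchanged.

*Short computations.* Suppose that at most $K$ matrices, of dimensions at most $K$, are applied in succession to $x$, and that the product of their 2-norms is at most $K$. By the standard bound for inner products, applying one factor $M$ to $v$ commits an error at most $Ku\|M\|_2\|v\|_2$. Hence an input error $\Delta x$ leads to an output error at most

$$K(\|\Delta x\|_2+u\|x\|_2). \tag{14}$$

A radix-2 FFT is a product of a permutation and logarithmically many matrices of norm $\sqrt2$. Thus convolutions of length $O(m)$ with a kernel bounded by one are computations of this kind, and so is Bluestein's method. By (13), the two diagonal scalings in (7) have norms whose product is at most $2m$. Therefore (14) holds for the computation of $\Phi_\mu$, $\mu\le s$, and for (12). These maps also have norm at most $K$.

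*The recursion.* According as a family $X$ on level $\mu$ consists of coefficients or of values, set

$$\|X\|_\mu^2=L_\mu^{-1}\sum_t\|X_t\|_F^2\qquad\text{or}\qquad\|X\|_\mu^2=L_\mu^{-2}\sum_{y^{L_\mu}=1}\|X(y)\|_F^2 .$$

We claim that the map $X\mapsto R_\mu(y)^TX(y^2)R_\mu(y^{-1})$ from level $\mu+1$ to level $\mu$ has norm at most one in both cases.

For coefficients, let $W=[R_{\mu,0},R_{\mu,1}]$, so that $\|W^TX_tW\|_F=\|X_t\|_F$. By (10), each new coefficient is a sum of two blocks of the matrices $W^TX_tW$, and each block is used once. The sum of squares therefore at most doubles.

For values, $W(y)=2^{-1/2}[R_\mu(y),R_\mu(-y)]$ has orthonormal rows when $|y|=1$. The new values at $\pm y$ are twice the diagonal blocks of $W(y)^TX(y^2)W(y^{-1})$. The sum of squares therefore at most quadruples. As $L_\mu=2L_{\mu+1}$, the claim follows.

Each $S_{\mu,t}$ comes from a sum of at most $L_\mu$ blocks, formed by a tree of depth at most $l$. By Cauchy–Schwarz, the vector of all entries of the $S_{\mu,t}$, $|t|\le3$, has 2-norm at most $\sqrt{L_\mu}\,\sigma_\mu$, and its error is at most $Klu\sqrt{L_\mu}\,\sigma_\mu$. In both level norms it follows that $\|S_\mu\|_\mu\le\sqrt7\sigma_\mu$, with error at most $Klu\sigma_\mu$. The claim then gives $\|G_\mu\|_\mu\le\sqrt7\sigma$.

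In (8) and (10), each new matrix is formed from $O(1)$ earlier ones, with rounding error at most $Ku$ times the sum of their norms. Each earlier matrix is used $O(1)$ times. Thus the error $\varepsilon_\mu$ of $G_\mu$ in the level norm satisfies

$$\varepsilon_\mu\le(1+Ku)\,\varepsilon_{\mu+1}+Ku\sigma+Klu\,\sigma_\mu,\qquad\varepsilon_{l-1}=0 .$$

Hence $\varepsilon_s\le Klu\sigma$.

*The output.* By (14) and the bounds on the $S_{\mu,t}$, the coefficient vector of $E$ has norm at most $K\sqrt n\,\sigma$ and error at most $Klu\sqrt n\,\sigma$.

Each $nc_\delta$ is a sum of at most five coefficients of $E$ and of the $\Phi_s(G_{s,t})$, and each coefficient is used once. So the vector $(nc_\delta)$ has error at most $Klu\sigma(\sqrt n+\sqrt L)$. The Frobenius norm of a circulant matrix is $\sqrt n$ times the norm of its first column, which proves the first case.

For the eigenvalues, apply (14) to each $a$ in (12) and add the squares. The vector $(n\lambda_j)$ has error at most $Klu\sigma(\sqrt{Ln}+L)\le Klu\sigma n$. The Frobenius norm of a circulant matrix equals the 2-norm of its vector of eigenvalues, which proves the second case. □

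## 6 Other Nested Bases and Higher Dimensions

Lemmas 4 and 5 use only (5). We now drop the polynomial structure and allow any fixed dimension $d$. Implied constants in this section may depend on $d$.

Let $q\ge2$, $k=q^d$ and $n=k2^{dl}$. Index the rows and columns of $A$ by $\{0,\dots,q2^l-1\}^d$. On level $\mu$, this grid is cut into $L_\mu^d$ cubes of side $m_\mu=q2^\mu$. We say that $A=\sum_{\mu=0}^{l-2}A^{(\mu)}$ has *translation-invariant nested bases* if the following hold.

- The block of $A^{(\mu)}$ for cubes $i,j$ is $(P^{(\mu)})^T\Lambda^{(\mu)}_{ij}P^{(\mu)}$, where $\Lambda^{(\mu)}_{ij}$ is $k$-by-$k$. Only blocks with $\|i-j\|_\infty\le3$ may be stored, and the others vanish.
- $P^{(0)}=I_k$, and the columns of $P^{(\mu+1)}$ belonging to the subcube $e\in\{0,1\}^d$ form $R_{\mu,e}P^{(\mu)}$, where the $R_{\mu,e}$ are arbitrary given $k$-by-$k$ matrices.

The number $N$ of stored entries of the $\Lambda^{(\mu)}$ is $O(kn)$. Here $c(A)$ is the nearest $d$-level circulant matrix. It is given by (1), with congruences taken modulo $q2^l$ in each coordinate.

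**Theorem 4** *Let $A$ have translation-invariant nested bases. The first column and all eigenvalues of $c(A)$ can be computed exactly in $O(k^2n)$ operations. If $n\ge k^6$, then with fast matrix multiplication $N+O(k^{0.76}n)=O(kn)$ operations suffice.*

**Proof:** Read $y$ and $z$ as $d$-tuples and the exponents of monomials as multi-indices. Take $y^2$, $y^{-1}$ and $z^{m_\mu}$ coordinatewise, let $\omega$ have order $q2^l$, and put $R_\mu(y)=\sum_ey^eR_{\mu,e}$. The identity $p_{\mu+1}(z)=R_\mu(z^{m_\mu})p_\mu(z)$ still holds. Hence so do Lemmas 1 and 4 and formula (12), with the exponent bounds valid in each coordinate.

On level $\mu$ there are $O(L_\mu^d)$ coefficients or values, and (8) gives each in $O(k^3)$ operations. Stop at level $s$ and let $M=m_s^d$. The algorithm of Theorem 1 then needs

$$N+O\big(k^3n/M+n\log M\big) \tag{15}$$

operations, together with the formation of $E$ and $O(n/M)$ applications of $\Phi_s$.

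For the first claim, take $s=0$. Then $M=k$ and $E=0$, and one application of $\Phi_0$ costs $O(k^2)$ operations. The total is $O(k^2n)$.

For the second, take the least $s$ with $M\ge k^3$. Then $M<2^dk^3\le k^4$, so $L_s^d=n/M\ge k^2$. In particular $L_s\ge4$ and $s\le l-2$. Now (15) is $N+O(n\log k)$.

Forming $P^{(0)},\dots,P^{(s)}$ costs $O(k^2M)=O(n)$ operations. The linear map $\Phi_\mu$ has a matrix with $O(m_\mu^d)$ rows and $k^2$ columns. By (6), each column is one convolution. All these matrices for $\mu\le s$ therefore cost $O(k^2M\log M)=O(n\log k)$ operations, and they give $E$ in $O(k^2M)$ more.

The applications of $\Phi_s$ together form the product of an $O(M)$-by-$k^2$ matrix and a $k^2$-by-$O(n/M)$ matrix. Since $M\ge k^2$ and $n/M\ge k^2$, this splits into $O(n/k^4)$ square products of order $k^2$. Matrices of order $h$ can be multiplied in $O(h^{2.38})$ operations, see Coppersmith and Winograd [10]. The cost is thus $O(nk^{4.76-4})$. □

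Some structure in the $P^{(\mu)}$ is essential for bounds of this kind, unless convolution itself can be done in linear time. Indeed, let $d=1$ and $k=2$, and let the two rows of $P^{(l-2)}$ be arbitrary inputs. Take a single nonzero block $\Lambda^{(l-2)}_{ij}$, with a one in position $(0,1)$ and zeros elsewhere. By (6), the first column of $nc(A)$ then contains the full correlation of two arbitrary vectors of length $n/4$.

## 7 Application to Boundary Integral Equations

In [7, §5], first kind equations of potential theory lead to systems $(C+A)\mathbf x=\mathbf g$. Here $C$ is a known circulant matrix, and $A$ approximates the smooth part of the kernel. The preconditioner is $C+c(A)$. Its use is motivated by [8], where the corresponding preconditioned Galerkin systems are shown to be well-conditioned.

Suppose that $A$ has the form (3) with property (P), and that $n\ge k^3$. The eigenvalues of $C$ are needed in any case for products with $C$. Once they are known, Theorem 1 gives those of $C+c(A)$ in $O(kn)$ operations. By (5), a product with $A$ also costs $O(kn)$ operations, using the $\mathcal H^2$ algorithm of [13]. Thus the setup costs no more, in order of magnitude, than one such product.

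Applying the inverse of the preconditioner still uses FFTs of length $n$. The setup and $\tau\ge1$ conjugate gradient iterations therefore take $O(\tau(kn+n\log n))$ operations. For $k$ proportional to $\log n$ this is $O(\tau n\log n)$, whereas (2) contributes $O(n\log^2n)$ for the setup alone.
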